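# Nonlocal metric regularity and relaxation with infinite-dimensional terminal constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We extend Dmitruk's relaxation theorem to semilinear evolution equations in a separable Banach space, with constraints valued in an arbitrary Banach space. A relaxed trajectory satisfying a first order regularity condition is a uniform limit of ordinary trajectories that meet the constraints exactly, provided that the state derivative of the nonlinearity satisfies a nonresonance condition. For smooth data, this condition holds for semigroups that are norm continuous for $t>0$, for compact derivatives in reflexive spaces, and for well-posed constant coefficient systems with pointwise nonlinearities in $H^\nu(\mathbb T^d)$ or $H^\nu(\mathbb R^d)$, $\nu>d/2$. A transport equation shows that it cannot be omitted. We also prove that, in a Hilbert space, Dmitruk's weak-* distance estimate holds for all time intervals and all smooth data with surjective linearization if and only if the semigroup is norm continuous for $t>0$.

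**Keywords:** metric regularity, Lyusternik iteration, sliding modes, relaxed controls, evolution equations, norm continuous semigroups.

## 1. Introduction

Consider on $[0,T]$ the control system

$$\dot x=Ax+f(x,u,t),\qquad K(x)=0. \tag{1}$$

Here $A$ generates a $C_0$-semigroup $S(t)$ on a separable real Banach space $X$, and $K$ maps trajectories into a Banach space $Z$. Typically $K(x)$ depends only on $x(0)$ and $x(T)$. Convexifying the velocities gives the system with sliding modes

$$\dot x=Ax+\sum_{i=0}^N\alpha^i f(x,u^i,t),\qquad K(x)=0, \tag{2}$$

where $\alpha(t)$ lies in the simplex $\Sigma=\{\alpha^i\ge0,\ \sum\alpha^i=1\}$. Rapid switching between the controls $u^i$ approximates a solution of (2), but leaves a small error in the constraint. The question is whether this error can be removed.

THEOREM 1.1 (Dmitruk, 2005, Theorem 6.1; see also Dmitruk, 2007) *Let the state, control and constraint spaces be finite-dimensional, $A=0$, $f$ be smooth, and $K$ be a smooth function of the endpoints. Let $(x_0,u_0,\alpha_0)$ solve (2), and assume that*

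*a) the linearization of (2) at this triple is onto;*

*b) $\alpha_0^i(t)\ge \mathrm{const}>0$ for all $i$.*

*Then (2) has solutions $(x_n,u_n,\alpha_n)$ such that*

$$\alpha_n^i(t)\in\{0,1\},\qquad \|x_n-x_0\|_C+\|u_n-u_0\|_\infty\to0,\qquad \alpha_n\overset{*}{\rightharpoonup}\alpha_0. \tag{3}$$

Its proof uses a Lyusternik distance estimate that is uniform over a weak-* neighborhood of $\alpha_0$ (Dmitruk, 2005, Theorem 5.4). That paper ends by asking whether such estimates exist for PDE operators.

For a finite-dimensional state, approximation with exact constraints is known under the weaker assumption that the relaxed process is not an abnormal extremal. See Warga (1972), Palladino and Vinter (2014), Avakov and Magaril-Il'yaev (2017, 2019), Palladino and Rampazzo (2020), and Fusco and Motta (2021). Some of these works allow nonsmooth data, which we do not treat.

In infinite dimensions, relaxation without terminal constraints is classical (Fattorini, 1999). Open mapping theorems and constraint qualifications near an *ordinary* process are given by Frankowska (1990), Li and Yong (1995), and Liu, Lü, Zhang and Zhang (2021). Kipka and Ledyaev (2014) derive metric regularity near an ordinary process from normality, under a compactness assumption that excludes a point target. We know of no version of Theorem 1.1 for an arbitrary space $Z$.

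The difficulty is that switching makes the linearized flows converge strongly, whereas surjectivity onto an infinite-dimensional space is in general stable only in the operator norm. We prove the following results for smooth data.

- The weak-* estimate holds for arbitrary $Z$ if $S$ is norm continuous for $t>0$. For every other semigroup on a Hilbert space, it fails for some bilinear system with surjective linearization (Section 3).
- For every semigroup, a first order regularity condition gives a different nonlocal estimate, in which the corrected control is already ordinary (Section 4).
- Theorem 1.1 holds for arbitrary $A$ and $Z$ if the differences of the derivatives $f_x$ between the modes are nonresonant. General relaxed controls and convex targets are also covered, and a), b) can be weakened. Without nonresonance, the theorem is false (Section 5).

Nonresonance is defined in Section 2 and verified there for three classes of equations. These include hyperbolic and dispersive equations, whose semigroups are not norm continuous.

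## 2. Linear equations with oscillating coefficients

Put $C=C([0,T];X)$, and let $L_p(Y)$ be the Bochner space of $Y$-valued functions on $[0,T]$. Throughout, $K:C\to Z$ is continuously differentiable, and $K'$ is its derivative at the reference trajectory $x_0$. Balls are closed, $B_r=B_r(0)$, and $c$ denotes constants depending only on the fixed data.

For $h\in L_1(X)$ set

$$(Jh)(t)=\int_0^tS(t-r)h(r)\,dr.$$

The equation $\dot y=Ay+h$ means that $y=S(\cdot)y(0)+Jh$. The function $h$ is determined by $y$, and these solutions form a Banach space $AC_A$ with norm $\|y\|_A=\|y(0)\|+\|h\|_1$.

If $D(t)$ is a bounded, strongly measurable operator function, Gronwall's lemma gives

$$y=J(Dy)+\psi\quad\Longrightarrow\quad \|y\|_C\le c\|\psi\|_C, \tag{4}$$

where $c$ depends on $D$ only through its bound. We measure the effect of a coefficient by the seminorm

$$[D]=\sup_{0\le s\le t\le T}\Big\|\int_s^tS(t-r)D(r)S(r-s)\,dr\Big\|, \tag{5}$$

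with the integral taken in the strong sense. Clearly $[D]\le c\int_0^T\|D(r)\|\,dr$.

LEMMA 2.1 *For $y\in AC_A$ one has $\|J(Dy)\|_C\le[D]\,\|y\|_A$.*

*Proof.* Let $h=\dot y-Ay$. By Fubini's theorem,

$$J(Dy)(t)=\int_0^tS(t-r)D(r)S(r)y(0)\,dr+\int_0^t\!\int_s^tS(t-r)D(r)S(r-s)h(s)\,dr\,ds.$$

Apply (5) to each term. ■

Part (b) of the next lemma is well known; compare Ball, Marsden and Slemrod (1982).

LEMMA 2.2 *Let $\beta_n\overset{*}{\rightharpoonup}0$ in $L_\infty(\mathbb R)$.*

*(a) For any Banach space $Y$, $\int_0^T\beta_nk\,dt\to0$ uniformly for $k$ in a compact subset of $L_1(Y)$.*

*(b) $\|J(\beta_nh)\|_C\to0$ for every $h\in L_1(X)$.*

*(c) $[\beta_nD]\to0$ if $S$ is norm continuous for $t>0$ and $D\in L_1(\mathcal L(X))$. The same holds if $X$ is reflexive and $D$ is a fixed compact operator.*

*Proof.* The functionals in (a) are uniformly bounded and tend to zero on simple functions, which proves (a).

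By dominated convergence, $t\mapsto 1_{[0,t]}S(t-\cdot)h(\cdot)$ is continuous from $[0,T]$ to $L_1(X)$. Its range is compact, so (a) gives (b).

For (c), use the same argument with $(s,t)\mapsto1_{[s,t]}S(t-\cdot)D(\cdot)S(\cdot-s)$ and $Y=\mathcal L(X)$. In the second case, $S(r_1)DS(r_2)$ is norm continuous because $D,D^*$ are compact and $S,S^*$ are strongly continuous. ■

In general (c) fails, since a rapidly oscillating $\beta_n$ may resonate with the semigroup. We therefore use oscillations that are small at all frequencies at once. Set

$$|\beta|_F=\sup_{\tau\in\mathbb R}\Big|\int_0^T\beta(t)e^{-i\tau t}\,dt\Big|.$$

DEFINITION 2.1 *A sequence $\beta_n$ is flat if it is bounded in $L_\infty(\mathbb R)$ and $|\beta_n|_F\to0$. An operator $D\in\mathcal L(X)$ is nonresonant if $[\beta_nD]\to0$ for every flat sequence.*

A flat sequence tends weak-* to zero, since the exponentials span a dense subspace of $L_1$. The nonresonant operators form a closed subspace $\mathcal N\subset\mathcal L(X)$.

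THEOREM 2.1 *The operator $D$ is nonresonant in each of the following cases.*

*(i) $S$ is norm continuous for $t>0$.*

*(ii) $X$ is reflexive and $D$ is compact.*

*(iii) $X=H^\nu(\Omega;\mathbb R^m)$, where $\Omega=\mathbb T^d$ or $\mathbb R^d$ and $\nu>d/2$; $S(t)$ is the Fourier multiplier $e^{t\widehat A(k)}$ for a continuous matrix function $\widehat A$; and $D$ is multiplication by a matrix $V$ with entries in $\mathbb R+H^\nu(\Omega)$.*

Case (iii) includes every differential operator $A$ with constant matrix coefficients that generates a $C_0$-semigroup on $X$.

*Proof.* Cases (i) and (ii) follow from Lemma 2.2(c).

For (iii), complexify and first take $V(\zeta)=e^{ij\cdot\zeta}V_0$ with a constant matrix $V_0$. The operator in (5), with $\beta D$ in place of $D$, multiplies the Fourier transform at $k$ by

$$\int_s^t\beta(r)\Phi(r)\,dr,\qquad \Phi(r)=e^{(t-r)\widehat A(k+j)}V_0\,e^{(r-s)\widehat A(k)},$$

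and shifts the frequency by $j$. The shift has norm at most $c(1+|j|)^\nu$. The matrices $e^{r\widehat A(k)}$, $0\le r\le T$, are bounded uniformly in $k$. We claim that for every $\varepsilon>0$

$$\Big|\int_s^t\beta\Phi\,dr\Big|\le c|V_0|\big(\varepsilon\|\beta\|_\infty+\varepsilon^{-1/2}|\beta|_F\big), \tag{6}$$

with $c$ independent of $s,t,j,k$.

This is clear if $t-s\le\varepsilon$. Otherwise the integral differs by at most $c|V_0|\varepsilon\|\beta\|_\infty$ from

$$\frac1\varepsilon\int_0^\varepsilon\!\int_s^{t-\varepsilon}\beta(r_1+r_2)\Phi(r_1+r_2)\,dr_2\,dr_1.$$

The semigroup law separates the variables:

$$\Phi(r_1+r_2)=e^{(\varepsilon-r_1)\widehat A(k+j)}\Big(e^{(t-\varepsilon-r_2)\widehat A(k+j)}V_0\,e^{(r_2-s)\widehat A(k)}\Big)e^{r_1\widehat A(k)}.$$

Each entry is thus a sum of $m^2$ products $\phi(r_1)\psi(r_2)$ with $|\phi|\le c$ and $|\psi|\le c|V_0|$. Extend all functions by zero. Plancherel's theorem gives

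$$\Big|\int\beta\cdot(\phi*\psi)\Big|\le|\beta|_F\|\phi\|_2\|\psi\|_2\le c|V_0|\varepsilon^{1/2}|\beta|_F,$$

which proves (6).

Now sum or integrate (6) over $j$ in a bounded set, with $V_0=\widehat V(j)$. It follows that $D\in\mathcal N$ whenever $V$ is a constant plus an $H^\nu$ function with bounded spectrum. These matrices are dense in the stated class. Since $H^\nu$ is an algebra, the approximation also holds in $\mathcal L(X)$, and $\mathcal N$ is closed. ■

To produce flat switching, we use the classical fact that a quadratic phase has a uniformly small Fourier transform. For $h\in L_1([0,T]\times[0,1);Y)$ put

$$h_{n,\theta}(t)=h\big(t,\{nt^2+\theta\}\big)-\int_0^1h(t,\sigma)\,d\sigma,$$

where the braces denote the fractional part.

LEMMA 2.3 *Let $p$ be a continuous seminorm on $L_1(Y)$ such that $p(\beta_ny)\to0$ for every $y\in Y$ and every flat sequence $\beta_n$. Then $\int_0^1p(h_{n,\theta})\,d\theta\to0$.*

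*Consequently, for any countable family of such pairs $(h,p)$, there are one $\theta$ and one subsequence along which all the numbers $p(h_{n,\theta})$ tend to zero.*

*Proof.* Fubini's theorem gives $\int_0^1\|h_{n,\theta}\|_1\,d\theta\le2\|h\|_1$. Hence it suffices to treat the functions

$$h=1_I(t)\cos(2\pi k\sigma+\varphi)\,y,$$

where $I$ is an interval and $k\ge0$ is an integer, because their span is dense.

If $k=0$, then $h_{n,\theta}=0$. If $k\ge1$, then $h_{n,\theta}=\beta_ny$, where $\beta_n=1_I\cos(2\pi k(nt^2+\theta)+\varphi)$. Completing the square and using the boundedness of the Fresnel integrals gives $|\beta_n|_F\le cn^{-1/2}$. Dominated convergence proves the first assertion. For the second, extract subsequences converging for almost every $\theta$ and diagonalize. ■

The lemma applies to $p(h)=\|Jh\|_C$ on $L_1(X)$, to $[\,\cdot\,]$ on $L_1(\mathcal N)$, and to $|\cdot|_F$ on $L_1(\mathbb R)$.

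## 3. Distance estimate in a weak-* neighborhood

Let $U$ be a separable Banach space. We call $f:X\times U\times[0,T]\to X$ *smooth* if $f$ and its Fréchet derivatives $f_x,f_u$ are bounded and uniformly continuous on bounded sets. Given smooth $f^0,\dots,f^N$, define

$$F(x,u,\alpha)=\Big(\dot x-Ax-f^0(x,u,t)-\sum_{i=1}^N\alpha^if^i(x,u,t),\ K(x)\Big).$$

This is a continuously differentiable map from $AC_A\times L_\infty(U)\times L_\infty(\mathbb R^N)$ to $L_1(X)\times Z$. Let $M=F^{-1}(0)$.

A map $G$ *covers with rate $a$* on a set if $G(B_r(w))\supset B_{ar}(G(w))$ for every ball $B_r(w)$ in that set. We use Milyutin's theorem for maps between Banach spaces: adding a $b$-Lipschitz map to a continuous map covering with rate $a>b$ gives a map covering with rate $a-b$ on the same set (Dmitruk, Milyutin and Osmolovskii, 1980; Dmitruk, 2005, Theorem 2.2).

THEOREM 3.1 *Let $S$ be norm continuous for $t>0$. Let $w_0=(x_0,u_0,\alpha_0)\in M$, let $F'(w_0)$ be onto, and let $\mathcal A\ni\alpha_0$ be bounded in $L_\infty(\mathbb R^N)$. Then there are $\varepsilon,L>0$ and a weak-$*$ neighborhood $\mathcal V$ of $\alpha_0$ such that*

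$$\operatorname{dist}(w,M)\le L\|F(w)\| \tag{7}$$

*for every $w=(x,u,\alpha)$ satisfying*

$$\|x-x_0\|_C<\varepsilon,\qquad\|u-u_0\|_\infty<\varepsilon,\qquad\alpha\in\mathcal V\cap\mathcal A. \tag{8}$$

*Proof.* Evaluate the functions $f^i$ and their derivatives along $(x_0,u_0)$, and put $D_\alpha=f^0_x+\sum\alpha^if^i_x$ and $E_\alpha=f^0_u+\sum\alpha^if^i_u$. Define $P_\alpha(\xi,\bar u,\bar\alpha)=K'\bar x$, where

$$\dot{\bar x}=A\bar x+D_\alpha\bar x+E_\alpha\bar u+\sum\bar\alpha^if^i,\qquad\bar x(0)=\xi. \tag{9}$$

The operator $P_{\alpha_0}$ is onto, so it covers with some rate $2a>0$.

Let $\Pi_n$ replace a function by its averages over $n$ equal subintervals of $[0,T]$. Take $(\xi,\bar u,\bar\alpha)$ in the unit ball. Let $\bar x$ solve (9) for $\alpha_0$, and let $\bar x'$ solve it for $\alpha$ with $\Pi_n\bar u$ in place of $\bar u$. By (4) and Lemma 2.1,

$$\|\bar x'-\bar x\|_C\le c\Big([D_\alpha-D_{\alpha_0}]+\|J(E_{\alpha_0}(\Pi_n\bar u-\bar u))\|_C+\|J((E_\alpha-E_{\alpha_0})\Pi_n\bar u)\|_C\Big).$$

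The kernels $k_t=1_{[0,t]}S(t-\cdot)E_{\alpha_0}(\cdot)$ form a compact subset of $L_1(\mathcal L(U,X))$, as in Lemma 2.2. Since

$$\int k_t(\Pi_n\bar u-\bar u)\,dr=\int(\Pi_nk_t-k_t)\bar u\,dr,$$

the second term is at most $\sup_t\|\Pi_nk_t-k_t\|_1$. We fix $n$ so large that this is as small as needed.

The third term is at most a finite sum, over $i$ and the subintervals $I$, of

$$\sup_t\Big\|\int_{I\cap[0,t]}(\alpha^i-\alpha^i_0)S(t-r)f^i_u\,dr\Big\|.$$

By Lemma 2.2, this term and the first one tend to zero as $\alpha\to\alpha_0$ weak-* in $\mathcal A$. Sequences suffice here, since that topology is metrizable on $\mathcal A$.

Thus $\|P_\alpha\Pi_n-P_{\alpha_0}\|\le a$ on some $\mathcal V\cap\mathcal A$, where $\Pi_n$ acts on $\bar u$ only. So $P_\alpha\Pi_n$ covers with rate $a$. Since $\|\Pi_n\|\le1$, so does $P_\alpha$.

Let $G_\alpha=F'(x_0,u_0,\alpha)$. To solve $G_\alpha\bar w=(h,z)$, first solve its differential equation with $\xi=\bar u=\bar\alpha=0$, and then correct the second component using $P_\alpha$. Both steps have uniform bounds. Hence the operators $G_\alpha$, $\alpha\in\mathcal V\cap\mathcal A$, cover with a common rate $2\gamma>0$.

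By smoothness, we can choose $\varepsilon$ so that $\|F'(w')-G_\alpha\|\le\gamma$ whenever $w$ satisfies (8) and $w'\in B_\varepsilon(w)$. Then $F$ covers with rate $\gamma$ on $B_\varepsilon(w)$, which gives (7) when $\|F(w)\|\le\gamma\varepsilon$. In the remaining case,

$$\operatorname{dist}(w,M)\le\|w-w_0\|\le c(1+\|F(w)\|)\le c\Big(1+\frac1{\gamma\varepsilon}\Big)\|F(w)\|.\qquad ■$$

In a Hilbert space, no larger class of semigroups is possible.

THEOREM 3.2 *Let $X$ be a Hilbert space, and suppose that $S$ is not norm continuous on $(0,\infty)$. For every sufficiently small $T>0$ there are $D,\Theta\in\mathcal L(X)$ such that the map*

$$F(x,\alpha)=\Big(\dot x-Ax-\alpha Dx,\ \ x(0)+\Theta\big(x(T)-S(T)x(0)\big)\Big)$$

*has a surjective derivative at $w_0=(0,0)$, but the conclusion of Theorem 3.1 fails when $\mathcal A$ is the unit ball.*

We use the theorem of You (1992); see also Engel and Nagel (2000, Theorem II.4.20). It states that a semigroup on a complex Hilbert space, with growth bound less than $\omega$, is norm continuous for $t>0$ if and only if $\|(\omega+i\tau-A)^{-1}\|\to0$ as $|\tau|\to\infty$. We also borrow from quantum control the idea of exciting a system at a difference of its frequencies; see, e.g., Chambrion (2011).

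*Proof.* A weakly null sequence bounded away from zero has a subsequence whose normalized Gram matrix differs from the identity by at most $1/2$ in norm. This subsequence is a Riesz sequence. Any Riesz sequence can be mapped termwise onto any other by a bounded operator.

*Step 1: a resonance.* In the complexification of $X$, You's theorem gives unit vectors

$$e_k=(\omega+i\tau_k-A)^{-1}v_k,\qquad \|v_k\|\le c,\quad|\tau_k|\to\infty.$$

The adjoints of these resolvents tend strongly to zero by the Riemann–Lebesgue lemma, so $e_k\rightharpoonup0$. Also $(A-i\tau_k)e_k$ is bounded, and hence

$$\|S(r)e_k-e^{i\tau_kr}e_k\|\le cr,\qquad0\le r\le1.$$

Pass to a Riesz subsequence with $|\tau_{k+1}-\tau_k|\to\infty$, and choose a bounded $D$ with $De_k=e_{k+1}$. For $T\le1$,

$$\Big\|\int_0^Te^{i(\tau_{k+1}-\tau_k)r}S(T-r)DS(r)e_k\,dr-Te^{i\tau_{k+1}T}e_{k+1}\Big\|\le cT^2,$$

with $c$ independent of $k$ and $T$. Fix $T$ with $cT\le1/2$. Split $D$ and the exponential into real and imaginary parts. Along a subsequence, we obtain a real operator, again called $D$, and real functions $\beta_k\overset{*}{\rightharpoonup}0$ with $|\beta_k|\le1$ such that

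$$\Big\|\int_0^T\beta_k(r)S(T-r)DS(r)\,dr\Big\|\ge T/8. \tag{10}$$

*Step 2: the constraint.* Define $\Delta(\alpha)\xi=x(T)-S(T)\xi$, where $\dot x=Ax+\alpha Dx$ and $x(0)=\xi$. Successive approximation shows that $\Delta(\gamma\beta_k)$ equals $\gamma$ times the operator in (10), up to $O(\gamma^2)$ uniformly in $k$. Fix a small $\gamma\in(0,1)$ and put $\alpha_k=\gamma\beta_k$, $\Delta_k=\Delta(\alpha_k)$. The norms $\|\Delta_k\|$ are then bounded above and bounded away from zero.

By (4) and Lemma 2.2(b), $\Delta_k\to0$ strongly. The series of successive approximations shows that $\Delta_k^*$ is built in the same way from $S^*$, $D^*$ and $\alpha_k(T-\cdot)$. So $\Delta_k^*\to0$ strongly as well.

Choose unit vectors $\xi_k$ with $\Delta_k\xi_k$ bounded away from zero. Pass to a weakly convergent subsequence and subtract its limit. For large $k$, both $\xi_k$ and $\Delta_k\xi_k$ are then bounded away from zero, and both sequences are weakly null. After a further extraction both are Riesz sequences, so there is a bounded $\Theta$ with $\Theta\Delta_k\xi_k=-\xi_k$.

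*Step 3: failure of the estimate.* The operator $G(\alpha)=I+\Theta\Delta(\alpha)$ is norm continuous in $\alpha\in L_\infty$. Since $G(0)=I$, the derivative $F'(0,0)$ is onto. On the other hand, $G(\alpha_k)\xi_k=0$.

As $s$ increases to the first value at which $G(s\alpha_k)$ is not invertible, the norm of the inverse tends to infinity. Hence there are $\alpha_k'=s_k\alpha_k$ with $0\le s_k<1$, and unit vectors $\eta_k$, such that $G(\alpha'_k)$ is invertible and $\|G(\alpha'_k)\eta_k\|\le1/k$.

Let $x$ solve the equation with coefficient $\alpha_k'$ and $x(0)=r\eta_k$. Then $\|F(x,\alpha'_k)\|\le r/k$. For $\alpha$ near $\alpha_k'$ in $L_\infty$, the operator $G(\alpha)$ is invertible, so $F(x',\alpha)=0$ forces $x'=0$. Therefore $\operatorname{dist}((x,\alpha_k'),M)\ge r$ for all small $r$. Since $\alpha'_k\overset{*}{\rightharpoonup}0$, no choice of $\mathcal V,\varepsilon,L$ gives (7). ■

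## 4. Distance estimate for ordinary controls

From now on $S$ is arbitrary. Let $U$ be a complete separable metric space, $Q\subset Z$ be closed and convex, and $f$ be Borel and Fréchet differentiable in $x$.

An *ordinary control* is a Borel map $u:[0,T]\to U$. A *relaxed control* is a Borel map $u:[0,T]\times[0,1)\to U$. Every measurable family of probability measures on $U$ is the family of distributions of such maps $u(t,\cdot)$ (Kallenberg, 2002, Lemma 3.22). The sliding mode (2) is obtained by taking the value $u^i(t)$ on a $\sigma$-interval of length $\alpha^i(t)$.

Fix a relaxed process $(x_0,u_0)$:

$$\dot x_0=Ax_0+\int_0^1f(x_0,u_0(t,\sigma),t)\,d\sigma,\qquad K(x_0)\in Q. \tag{11}$$

We assume that in a tube $\|x-x_0(t)\|\le\rho$, for all $u$ and $t$,

$$\|f\|,\ \|f_x\|\le b,\qquad\|f_x(x,u,t)-f_x(x_0(t),u,t)\|\le\eta(\|x-x_0(t)\|), \tag{12}$$

where $\eta$ is nondecreasing and $\eta(0+)=0$. Outside the tube, redefine $f$ by radial retraction onto it. Then $f$ is globally bounded and Lipschitz in $x$. The solutions produced by our theorems lie inside the tube, so this change is harmless.

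Each initial value and ordinary control now determine an *ordinary process* $w=(x,u)$, that is, a solution of $\dot x=Ax+f(x,u,t)$. With controls identified almost everywhere, these processes form a complete metric space (Ekeland, 1974) under

$$d(w,w')=\max\big\{\|x(0)-x'(0)\|,\ T^{-1}\operatorname{mes}\{u\ne u'\}\big\}.$$

Write $g_u(t)=f(x_0(t),u(t),t)$ and $D_u(t)=f_x(x_0(t),u(t),t)$. For relaxed controls, the same symbols denote the averages over $\sigma$. For $u_0$ we write $g_0,D_0$. The deviation of an ordinary process from (11) is measured by

$$\delta(w)=\|x-x_0\|_C+[D_u-D_0].$$

Gronwall's lemma and (12) give

$$\|x'-x\|_A+|\delta(w')-\delta(w)|\le c\,d(w,w'). \tag{13}$$

Let $\Lambda(\xi,h)$ be the solution of $\dot y=Ay+D_0y+h$, $y(0)=\xi$. By (4),

$$\|\Lambda(\xi,h)\|_C\le c(\|\xi\|+\|Jh\|_C). \tag{14}$$

Introduce the sets

$$R=\{\Lambda(\xi,g_v-g_0):\ \|\xi\|\le1,\ v\text{ ordinary}\},\qquad\Gamma=\operatorname{cl}\big(K(x_0)+K'R-Q\big).$$

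By Lemma 2.3 and (14), allowing relaxed $v$ does not change the closure of $R$. Relaxed controls can be mixed by dividing the $\sigma$-interval. Therefore $\operatorname{cl}R$ and $\Gamma$ are convex.

DEFINITION 4.1 *The relaxed process (11) is regular if $\Gamma\supset B_a$ for some $a>0$.*

This is a condition of the type introduced by Robinson (1976). For finite-dimensional endpoint problems, separation shows that it is the usual absence of abnormal multipliers in the relaxed maximum principle.

For an ordinary process put $\ell(w)=\Lambda(x(0)-x_0(0),\,g_u-g_0)$.

LEMMA 4.1 *There is a function $\eta_1$ with $\eta_1(0+)=0$ such that, for small $\varepsilon$ and $\delta(w),\delta(w')\le\varepsilon$,*

$$\|J(g_u-g_0)\|_C\le c\varepsilon, \tag{15}$$

$$\|K(x')-K(x)-K'(\ell(w')-\ell(w))\|\le\eta_1(\varepsilon)\,d(w,w'). \tag{16}$$

*Proof.* Estimate (15) follows from

$$J(g_u-g_0)=x-x_0-S(\cdot)(x(0)-x_0(0))-J\big(f(x,u,\cdot)-g_u\big).$$

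Let $y=x'-x$. By (12),

$$f(x',u',t)-f(x,u,t)=D_uy+g_{u'}-g_u+h,\qquad \|h(t)\|\le\eta(\varepsilon)\|y(t)\|+2b\varepsilon1_{\{u\ne u'\}}(t).$$

The error $e=y-(\ell(w')-\ell(w))$ therefore satisfies

$$e=J(D_0e)+J((D_u-D_0)y)+Jh.$$

By (4), Lemma 2.1 and (13), $\|e\|_C\le c(\varepsilon+\eta(\varepsilon))\,d(w,w')$. Together with the strict differentiability of $K$ at $x_0$, this gives (16). ■

THEOREM 4.1 *Assume (12) and $\Gamma\supset B_a$ with $a>0$. For every $L>1/a$ there is $\varepsilon>0$ with the following property. If $w$ is an ordinary process with $\delta(w)<\varepsilon$, and $\|z\|<\varepsilon$, then some ordinary process $w'$ satisfies*

$$K(x')\in Q+z,\qquad d(w,w')\le L\operatorname{dist}(K(x),Q+z). \tag{17}$$

The estimate is nonlocal: two controls with small $\delta$ may differ at every instant. The proof combines the distributed needle variations of Li and Yong (1995) with the Lyusternik iteration, in the form used by Dmitruk (2005, Theorem 2.3).

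*Proof.* Fix $\theta\in(0,1)$ with $(1+\theta)/(1-\theta)\le aL$, and put $\varphi(w)=\operatorname{dist}(K(x),Q+z)$. We first find $\varepsilon_0>0$ such that, whenever $\delta(w),\|z\|\le\varepsilon_0$, some $w'$ satisfies

$$d(w,w')\le\frac{1+\theta}a\,\varphi(w),\qquad\varphi(w')\le\theta\varphi(w). \tag{18}$$

We may assume that $\varphi(w)>0$. Choose $q\in Q$ such that $e=K(x)-z-q$ has norm at most $(1+\theta)\varphi(w)$, and set $\lambda=\|e\|/a$. Both $\lambda$ and $\|q-K(x_0)\|$ are at most $c\varepsilon_0$. In particular, $\lambda<1$ for small $\varepsilon_0$.

Since $-e/\lambda\in\Gamma$, there are $\bar x=\Lambda(\xi,g_v-g_0)\in R$ and $q'\in Q$ with

$$\|e/\lambda+K(x_0)+K'\bar x-q'\|\le\varepsilon_0.$$

Divide $[0,T]$ into $n$ equal intervals, and let $E$ consist of the initial fraction $\lambda$ of each. Then $1_E-\lambda\overset{*}{\rightharpoonup}0$ as $n\to\infty$. By Lemma 2.2(b), we can fix $n$ so that

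$$\|J((1_E-\lambda)(g_v-g_u))\|_C\le\lambda\varepsilon_0.$$

Let $w'$ have initial value $x(0)+\lambda\xi$, and control equal to $v$ on $E$ and to $u$ elsewhere. Then $d(w,w')\le\lambda$, which is the first inequality in (18), and $\delta(w')\le c\varepsilon_0$. Moreover,

$$g_{u'}-g_u=\lambda(g_v-g_0)+\lambda(g_0-g_u)+(1_E-\lambda)(g_v-g_u).$$

By (14) and (15), $\|\ell(w')-\ell(w)-\lambda\bar x\|_C\le c\varepsilon_0\lambda$.

The point $q''=q+\lambda(q'-q)$ lies in $Q$, and

$$K(x')-z-q''=\big(K(x')-K(x)-\lambda K'\bar x\big)+\big(e+\lambda(K(x_0)+K'\bar x-q')\big)+\lambda\big(q-K(x_0)\big).$$

By (16), the norm of this vector is at most $\lambda(\eta_1(c\varepsilon_0)+c\varepsilon_0)$. Since $\lambda\le2\varphi(w)/a$, this proves (18) for small $\varepsilon_0$.

Now start with $\delta(w),\|z\|<\varepsilon$ and iterate (18). The total length of the steps is at most

$$\frac{1+\theta}{a(1-\theta)}\,\varphi(w)\le L\varphi(w)\le c\varepsilon.$$

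By (13), all iterates satisfy $\delta\le\varepsilon_0$ if $\varepsilon$ is small enough. They converge, and $\varphi$ vanishes at their limit. Since $Q$ is closed, this limit satisfies (17). ■

## 5. Relaxation with exact constraints

To apply Theorem 4.1, we need ordinary processes with small $\delta$. They are supplied by the following *nonresonance condition*:

**(N)** The function $(t,\sigma)\mapsto f_x(x_0(t),u_0(t,\sigma),t)-D_0(t)$ is Bochner measurable with values in $\mathcal N$.

If $f_x$ is jointly continuous in the operator norm, measurability is automatic. It then suffices that the differences $f_x(x_0(t),u,t)-f_x(x_0(t),u',t)$ be nonresonant. Thus (N) holds in the three cases of Theorem 2.1, and for every semigroup when $f_x$ does not depend on $u$.

Case (ii) covers semilinear wave equations on bounded domains with smooth subcritical nonlinearities in the displacement. Case (iii) covers smooth pointwise nonlinearities, by the usual composition estimates in $H^\nu$. In finite dimensions (N) always holds.

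THEOREM 5.1 *Let the relaxed process (11) satisfy (12) and (N).*

*1) If it is regular, there are ordinary processes $(x_n,u_n)$ with*

$$K(x_n)\in Q,\qquad\|x_n-x_0\|_C\to0.$$

*Given countably many bounded Borel functions $\phi:U\times[0,T]\to\mathbb R$, these processes can be chosen so that, for each of them,*

$$\phi(u_n(t),t)\overset{*}{\rightharpoonup}\int_0^1\phi(u_0(t,\sigma),t)\,d\sigma. \tag{19}$$

*2) Regularity is necessary and sufficient for the conclusion of Theorem 4.1 to hold with some $L$ and $\varepsilon$.*

*Proof.* By Lemma 2.3, there is $\theta$ such that a subsequence of the controls

$$v_n(t)=u_0\big(t,\{nt^2+\theta\}\big)$$

satisfies (19) and

$$\|J(g_{v_n}-g_0)\|_C\to0,\qquad[D_{v_n}-D_0]\to0.$$

Let $w_n=(y_n,v_n)$ be the process with $y_n(0)=x_0(0)$. Then

$$y_n-x_0=J\big(f(y_n,v_n,\cdot)-g_{v_n}\big)+J(g_{v_n}-g_0).$$

Gronwall's lemma gives $y_n\to x_0$ in $C$. Thus $\delta(w_n)\to0$, $K(y_n)\to K(x_0)$ and, by (14), $\ell(w_n)\to0$.

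For 1), apply Theorem 4.1 to $w_n$ with $z=0$. The corrections tend to zero in the metric $d$, so they preserve both uniform convergence and (19).

In 2), only necessity remains. We use the following consequence of the separation theorem: for a closed convex set $\Gamma$ and $0\le s<r$,

$$\operatorname{dist}(z,\Gamma)\le s\quad\forall z\in B_r\qquad\Longrightarrow\qquad\Gamma\supset B_{r-s}. \tag{20}$$

Indeed, the support function of $\Gamma$ is then at least $r-s$ on every unit functional.

Take a small $r>0$ and $z\in B_r$. For large $n$, (17) gives $w_n'$ with $K(x'_n)\in Q+z$ and $d(w_n,w_n')\le2Lr$. Hence $\ell(w_n')\in R$ and $\delta(w_n),\delta(w_n')\le cr$. Letting $n\to\infty$ in (16), we obtain

$$\operatorname{dist}(z,\Gamma)\le2Lr\,\eta_1(cr)\le r/2$$

if $r$ is small enough. By (20), $\Gamma\supset B_{r/2}$. ■

In particular, let a cost be continuous on $C$. If its relaxed minimum is attained at a regular process satisfying (12) and (N), then this minimum equals the infimum over ordinary admissible processes.

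We now return to sliding modes and obtain the full conclusion of Theorem 1.1.

THEOREM 5.2 *Let $U$ be a separable Banach space, $f$ be smooth, and $(x_0,u_0,\alpha_0)$ solve (2) with $u_0^i\in L_\infty(U)$. Write $f^i,f^i_x,f^i_u$ for the values along $(x_0,u^i_0)$. Assume that $f^i_x(t)-f^0_x(t)$ is nonresonant for all $i$ and almost all $t$. Assume also that the closure of the set of vectors*

$$K'\Lambda\Big(\xi,\ \sum_i(\alpha^i-\alpha_0^i)f^i+\sum_i\alpha^i_0f^i_u\bar u^i\Big),\qquad\|\xi\|\le1,\quad\|\bar u^i\|_\infty\le1,\quad\alpha(t)\in\Sigma, \tag{21}$$

*contains a ball $B_a$, $a>0$. Then (2) has solutions satisfying (3).*

*The assumption on (21) holds, in particular, under conditions a) and b) of Theorem 1.1.*

*Proof.* Under a), the linear map in (21), with arguments $\xi$, $\bar u$ and $\bar\alpha=\alpha-\alpha_0$ subject to $\sum\bar\alpha^i=0$, is onto $Z$. Under b), all sufficiently small such $\bar\alpha$ are admissible. The open mapping theorem gives the last assertion.

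Choose bounded Borel representatives of the controls. For $0<r\le1$, introduce the control set $\{0,\dots,N\}\times B_r$, with $B_r\subset U$, and the dynamics

$$\tilde f(x,(i,v),t)=f(x,u_0^i(t)+v,t).$$

The given triple defines a relaxed process of this system, taking the value $(i,0)$ with weight $\alpha^i_0(t)$. It satisfies (12) and (N), and its operator $\Lambda$ does not depend on $r$. Let $\Gamma_r$ be the corresponding set $\Gamma$ for $Q=\{0\}$.

For $\xi,\bar u,\alpha$ as in (21), let the relaxed control $v$ take the value $(i,r\bar u^i(t))$ with weight $\alpha_0^i+r(\alpha^i-\alpha_0^i)$. By smoothness,

$$g_v-g_0=r\Big(\sum_i(\alpha^i-\alpha_0^i)f^i+\sum_i\alpha^i_0f^i_u\bar u^i\Big)+o(r),$$

uniformly in $t,\bar u,\alpha$. Taking the initial variation $r\xi$, we find that $\operatorname{dist}(z,\Gamma_r)=o(r)$ uniformly for $z\in B_{ar}$. By (20), the process is regular for every small $r$.

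Apply Theorem 5.1, taking as test functions the indicators of the modes. It gives admissible processes with controls $(i_n(t),v_n(t))$. Put

$$\alpha_n^i=1_{\{i_n=i\}},\qquad u_n^i=u_0^i+v_n.$$

These triples solve (2), with $x_n\to x_0$ in $C$, $\alpha_n\overset{*}{\rightharpoonup}\alpha_0$ and $\|u^i_n-u^i_0\|_\infty\le r$. Letting $r\to0$ and taking a diagonal sequence proves (3). ■

The first example has a point target in infinite dimensions and a semigroup that is not norm continuous.

EXAMPLE 5.1 Let $X=H^1(\mathbb T;\mathbb C)$, where $\mathbb T=\mathbb R/2\pi\mathbb Z$, and regard $X$ as a real space. Fix $y^0\in X$, $\varepsilon>0$, and a smooth function $\chi\ge0$ that is not identically zero. Consider

$$y_t=iy_{\zeta\zeta}+i\gamma(t)|y|^2y+\chi v(t),\qquad\gamma(t)=\pm1,\quad\|v(t)\|_{H^1}\le\varepsilon,$$

with the constraints $y(0)=y(2\pi)=y^0$. Since $S(2\pi)=I$, mixing the two signs equally and taking $v=0$ gives an admissible relaxed process $x_0=S(t)y^0$. For it, $g_0=0$ and $D_0=0$. Condition (N) holds by Theorem 2.1(iii).

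Keep the same mixture and take $v(t)=S(t)\psi$ with $\|\psi\|\le\varepsilon$. The endpoints of the linearized trajectory are $\xi$ and $\xi+G\psi$, where $G=\int_0^{2\pi}S(-t)\chi S(t)\,dt$. The operator $G$ multiplies constants by $2\pi\widehat\chi(0)$. On the span of $e^{\pm ik\zeta}$, $k\ge1$, its matrix is

$$2\pi\begin{pmatrix}\widehat\chi(0)&\widehat\chi(2k)\\ \widehat\chi(-2k)&\widehat\chi(0)\end{pmatrix}.$$

Since $\sup_{k\ge1}|\widehat\chi(2k)|<\widehat\chi(0)$, the operator $G$ is invertible on $X$. So the process is regular. By Theorem 5.1, the switched nonlinear equation has solutions that return exactly to $y^0$ and stay arbitrarily close to the free wave, however large $y^0$ and however small $\varepsilon$ are.

The second example shows that nonresonance cannot be omitted from Theorems 5.1 and 5.2.

EXAMPLE 5.2 Let $X=Z$ be the space of square integrable functions on the real line, $T=1$, and $S(t)y(\zeta)=y(\zeta-t)$. Choose smooth functions, compactly supported in $(0,1)$ and bounded by one, that form an $L_1$-dense sequence in the unit ball of $L_\infty$. Place them on the successive intervals $[n,n+1]$, $n\ge0$. This defines a smooth function $V$ with $|V|\le1$, which we set to zero for $\zeta\le0$. Consider

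$$y_t+y_\zeta=u(t)V(\zeta)y,\qquad2y(0,\zeta)-y(1,\zeta+1)=e^{-\zeta^2}.$$

Integration along characteristics turns the constraint into

$$\big(2-e^{\mu(\zeta)}\big)y(0,\zeta)=e^{-\zeta^2},\qquad\mu(\zeta)=\int_0^1u(t)V(\zeta+t)\,dt. \tag{22}$$

The sliding mode with controls $\pm1$ and weights $1/2$ has $\mu=0$. It is admissible for $y(0,\zeta)=e^{-\zeta^2}$, and the derivative of the constraint with respect to $y(0)$ is the identity. Thus a) and b) hold.

Now let $u$ be any bounded ordinary control with $|u(t)|\ge3/4$ almost everywhere. The function $\mu$ is locally Lipschitz, vanishes for $\zeta\le-1$, and has supremum $\|u\|_1\ge3/4>\ln2$. Hence $\mu(\zeta_0)=\ln2$ at some point. Near it, (22) forces $|y(0,\zeta)|\ge c_0/|\zeta-\zeta_0|$ with $c_0>0$, which is not square integrable. So no such control has an admissible trajectory.

Two cases remain outside these results. Boundary controls lead to unbounded control operators, which (12) excludes. Parabolic equations with both endpoints prescribed are usually not regular in the norm of $X$, so a relaxation theorem for them would have to start from null controllability instead.
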